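# Off-Policy Limit Curves with Exact Guarantees under Arbitrarily Weak Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study upper limits on the future loss of a decision policy, computed from observational data that may be confounded. Ek et al. (2023) proposed such limits under a bound on the error in the propensity odds. We show that their guarantee can fail under weak overlap, even when the past policy is known. We then construct a limit that is valid at every sample size under their assumptions alone, with no bound on the importance weights, no clipping and no sample splitting. The guarantee extends to any order statistic of a batch of future losses. For a known past policy, the average overcoverage is $O(1/n)$ whenever the weights have finite variance. For deterministic target policies, the accuracy is also rate-optimal at every degree of overlap. Under confounding, a data-driven version remains valid and attains the sharp identification bound for binary actions.

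## 1 Introduction

A policy $\pi$ selects a discrete action $A$ from covariates $X$, and a loss $L$ follows. When large losses matter, the mean of $L$ is an incomplete summary. Ek et al. (2023) therefore introduced *limit curves*: for each $\alpha$, a number that the next loss under $\pi$ exceeds with probability at most $\alpha$.

Such a limit is announced before the next individual is seen, so it cannot use that individual's importance weight, as weighted conformal prediction does. Ek et al. substitute a quantile of the training weights. Large weights, however, belong to exactly those cases that are rare in the training data. Section 5 shows that the resulting coverage can be arbitrarily close to zero.

We avoid the future weight altogether by proving a predictive inequality for Dirichlet-weighted averages. The resulting method

- is valid for every sample size and every weight distribution, under misspecification and unmeasured confounding (Theorem 4.1),
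- also certifies that at least $k$ of $m$ future losses stay below the limit (Theorem 4.2),
- has explicit bounds on its conservativeness and adapts to the overlap without tuning (Theorem 4.3),
- and is asymptotically sharp under confounding (Theorem 4.4).

## 2 Problem formulation

We use the model of Ek et al. (2023). With $U$ unobserved, the training and target distributions are

$$
\mathbb P:\ p(X,U)\,p(A|X,U)\,p(L|A,X,U),\qquad
\mathbb P_\pi:\ p(X,U)\,p_\pi(A|X)\,p(L|A,X,U).
$$

The data $\mathcal D=((X_i,A_i,L_i))_{i=1}^n$ are i.i.d. from $\mathbb P$. Future losses $L_{n+1},L_{n+2},\dots$ are drawn independently from $\mathbb P_\pi$ and have cdf $F$. A fixed nominal model $0<\widehat p(A|X)<1$ and a number $\Gamma\ge1$ satisfy

$$
\frac1\Gamma\le \frac{p(A|X,U)}{1-p(A|X,U)}\Big/\frac{\widehat p(A|X)}{1-\widehat p(A|X)}\le\Gamma \tag{1}
$$

for all actions and almost all $(X,U)$. The unknown weight $W=p_\pi(A|X)/p(A|X,U)$ thus lies between

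$$
\underline W=p_\pi(A|X)\big[1+\Gamma^{-1}(\widehat p(A|X)^{-1}-1)\big],\qquad
\overline W=p_\pi(A|X)\big[1+\Gamma(\widehat p(A|X)^{-1}-1)\big]. \tag{2}
$$

The propensities may be arbitrarily small. For $\alpha\in(0,1)$, we call a limit *valid* if every model obeying (1) gives

$$
\boxed{\ \Pr\{L_{n+1}\le \ell_\alpha(\mathcal D)\}\ge1-\alpha.\ } \tag{3}
$$

Its conservativeness is measured by $\operatorname{gap}(\alpha)=\alpha-\Pr\{L_{n+1}>\ell_\alpha(\mathcal D)\}$.

## 3 Background

**Limit curves:** Weighted conformal prediction (Tibshirani et al., 2019) was extended to the sensitivity model of Tan (2006) by Jin et al. (2023) and Yin et al. (2024). Their procedure thresholds

$$
\frac{\sum_i\underline W_i\mathbf 1(L_i\le\ell)}{\sum_i\underline W_i\mathbf 1(L_i\le\ell)+\sum_i\overline W_i\mathbf 1(L_i>\ell)+w}, \tag{4}
$$

where $w$ bounds the test point's weight. Ek et al. (2023, Theorem 4.1) take $w$ to be the $\lceil(n_0+1)(1-\beta)\rceil$th smallest of $n_0$ held-out values of $\overline W$. They threshold (4) at $(1-\alpha)/(1-\beta)$ and minimize the limit over $0<\beta<\alpha$.

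**Bounded or clipped weights:** Conformal risk control (Angelopoulos et al., 2024) gives (3) when the weights have a known bound. Lee et al. (2024) treat batches under covariate shift by rejection sampling, which also needs a bound. Wang and Goel (2026) handle unbounded weights by clipping them and inflating the coverage level. Training-conditional bounds (Jin et al., 2023; Bourigault and Bourigault, 2026) can be converted to (3), but they retain a confidence margin.

**Dirichlet averages:** Gaffke (2005) conjectured that Dirichlet weighting gives a valid test for the mean of nonnegative variables. Vlassis and Thomas (2026) proved this by inserting variables one at a time into a random chain. Our Lemma A.2 is modelled on that idea. Their theorem controls a tail probability at one fixed $\ell$. In (3) the threshold is a random future loss, so a different inequality is needed. Dirichlet weights also appear in Bayesian accounts of conformal prediction (Snell and Griffiths, 2025; Lou and Luo, 2026).

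**Sharpness and optimality:** Sharp population bounds under Tan's model are due to Dorn and Guo (2023). Dorn et al. (2025) showed that such bounds can remain valid with a wrong outcome model. We use both ideas. Our lower bound is a standard two-point argument, akin to those for mean losses in Wang et al. (2017) and Ma et al. (2022).

## 4 Method

### 4.1 Valid limits

By (2), both $\underline W\mathbf 1(L\le\ell)$ and $1-\overline W\mathbf 1(L>\ell)$ have conditional mean at most $\mathbb P_\pi\{L\le\ell\mid X\}$. We may use either one in each context.

Call $(\mathcal R,M)$ *admissible* if $\mathcal R$ is a measurable set of contexts, $1\le M<\infty$, and $\overline W\le M$ for all $X\in\mathcal R$ and all actions. The pair may be fixed or learned from separate data. The pair $(\emptyset,1)$ is always admissible.

With independent uniform variables $\xi_i$ on $(0,1)$, write $[w]_i=\max(w,1)\mathbf 1(\xi_i\le w)$. This rounding is nondecreasing in $w$ and only affects $0<w<1$. In particular, it does nothing for deterministic target policies. Define

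$$
Y_i(\ell)=\begin{cases}[\underline W_i]_i\,\mathbf 1(L_i\le\ell),&X_i\notin\mathcal R,\\[2pt] 1-[\overline W_i]_i\,\mathbf 1(L_i>\ell),&X_i\in\mathcal R.\end{cases} \tag{5}
$$

Let $(D_0,\dots,D_n)\sim\mathrm{Dirichlet}(1,\dots,1)$ be independent of everything else, and put

$$
S(\ell)=D_0(1-M)+\sum_{i=1}^nD_iY_i(\ell),\qquad \widehat F(\ell)=\mathbb E_D\min\{1,S(\ell)\}. \tag{6}
$$

**Theorem 4.1.** *Assume (1). For every $n\ge1$, every $\alpha\in(0,1)$ and every admissible pair, the limit*

$$
\boxed{\ \ell_\alpha(\mathcal D)=\inf\{\ell:\widehat F(\ell)\ge1-\alpha\}\ } \tag{7}
$$

*satisfies (3). Here $\inf\emptyset=\infty$.*

All proofs are in the appendix.

*Remark 1.* Suppose we set $Y_i\equiv0$ outside $\mathcal R$. Then $S\le1$, and (7) becomes conformal risk control with all poorly overlapping contexts counted as uncovered. That rule gives up about $\mathbb P\{X\notin\mathcal R\}+M/(n+1)$ of the budget $\alpha$. If $\mathbb P_\pi\{W>t\}\asymp t^{-\kappa}$, this is at least of order $n^{-\kappa/(1+\kappa)}$. The limit (7) is never larger, since it also uses the observations with large weights.

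The same average yields limits for batches, in the tradition of Wilks (1941).

**Theorem 4.2.** *Assume (1). Let $1\le k\le m$, and let $T\sim\mathrm{Beta}(k,m+1-k)$ be independent of everything else. Form $S$ in either of two ways:*

1. *with $(\mathcal R,M)=(\emptyset,1)$;*
2. *with any admissible pair, setting $Y_i\equiv0$ when $X_i\notin\mathcal R$.*

*Then, with probability at least $1-\alpha$, at least $k$ of $L_{n+1},\dots,L_{n+m}$ are at most*

$$
\inf\big\{\ell:\ \mathbb P_{D,T}\{T\le S(\ell)\}\ge1-\alpha\big\}.
$$

### 4.2 Tightness

We first consider a known past policy and the tuning-free pair.

**Theorem 4.3.** *Let $\Gamma=1$ and $(\mathcal R,M)=(\emptyset,1)$, and let $F$ be continuous.*

*(a) If $W\le w_{\max}$, then $0\le\operatorname{gap}(\alpha)\le w_{\max}/(n+1)$ for all $\alpha$. If $W$ has only one nonzero value, the gap is zero whenever $1-\alpha$ is a possible value of $\widehat F$.*

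*(b) For arbitrary weights,*

$$
\int_0^1\operatorname{gap}(\alpha)\,d\alpha\le17\,\mathbb E_\pi\min\Big\{1,\frac{\max(W,1)}{n+1}\Big\}.
$$

*(c) Let $\pi$ be deterministic, and let $1/w(x)$ be the past probability of the target action at $x$. Define*

$$
\rho_n=\sup\big\{\mathbb Eh(X):\ 0\le h\le1,\ \ n\,\mathbb E[h(X)^2/w(X)]\le1\big\}.
$$

*Then $\mathbb E|F(\ell_\alpha)-(1-\alpha)|\le9\rho_n$. Conversely, fix the law of $X$ and the past policy. For any method, the supremum of this expectation over loss distributions with continuous $F$ is at least $\alpha(1-\alpha)\rho_n/8$.*

Since $\mathbb E_\pi W=\mathbb EW^2$, the bound in (b) is $O(1/n)$ for weights of finite variance. For the tails in Remark 1 with $\kappa\ne1$, it is $O(n^{-\min(\kappa,1)})$.

For general $\Gamma$, the benchmark is

$$
F^*(\ell)=\mathbb E\max\Big\{\mathbb E[\underline W\mathbf 1(L\le\ell)|X],\ 1-\mathbb E[\overline W\mathbf 1(L>\ell)|X]\Big\}\le F(\ell). \tag{8}
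$$

For fixed $w$, the ratio (4) converges to $a/(a+b)$, where $a=\mathbb E[\underline W\mathbf 1(L\le\ell)]$ and $b=\mathbb E[\overline W\mathbf 1(L>\ell)]$. The benchmark is at least as tight, because $a/(a+b)\le\max(a,1-b)\le F^*(\ell)$.

To learn the pair when $X\in\mathbb R^d$, consider all integers $M\ge1$ and all sets $\mathcal R=\mathcal B\cap\{x:\max_a\overline W(x,a)\le M\}$, where $\mathcal B$ is a finite union of rational boxes. Enumerate these pairs so that $M_j\le j$. Let $\bar Y_j(\ell)$ be the average of $\min\{Y_i(\ell),M_j\}$ over the first half of the data, using pair $j$. With $q=\lceil\log n\rceil$, select an index $j\le q$ that minimizes

$$
\inf\{\ell:\bar Y_j(\ell)\ge1-\alpha+1/q\}.
$$

Then compute (7) on the second half.

**Theorem 4.4.** *Assume (1), and let $X\in\mathbb R^d$ and $\pi$ be deterministic.*

*(a) This limit is valid for every $n\ge2$, and $\Pr\{\ell_\alpha\le\ell\}\to1$ whenever $F^*(\ell)>1-\alpha$.*

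*(b) If the actions are binary and $F^*(\ell)<1-\alpha$, no valid method has $\Pr\{\ell_\alpha\le\ell\}\to1$.*

The theorem requires no smoothness or moment conditions, and $\widehat p$ need not be correct.

### 4.3 Computation

Let $\Psi(z)=\mathbb E(\sum_iz_iE_i)_+$, with independent standard exponentials $E_i$. Then

$$
\widehat F(\ell)=1-\frac{\Psi\big(M,1-Y_1(\ell),\dots,1-Y_n(\ell)\big)}{n+1}.
$$

If $z_i>0>z_j$, memorylessness gives

$$
\Psi(z)=\frac{z_i\Psi(z_{-j})+|z_j|\Psi(z_{-i})}{z_i+|z_j|},
$$

where $z_{-i}$ omits entry $i$. When no entries have opposite signs, $\Psi(z)=(\sum_i z_i)_+$. Removing entries in a fixed order evaluates $\widehat F$ exactly in $O(n^2)$ operations.

> **Algorithm 1** (Dirichlet limit curve)
>
> **Input:** $p_\pi$, $\widehat p$, $\Gamma$, $\mathcal D$ and an admissible pair.
>
> 1. Compute the weights in (5) and sort the losses.
> 2. For each $\alpha$, find (7) by bisection over the sorted losses and $\pm\infty$.
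>
> **Output:** The pairs $(\alpha,\ell_\alpha)$.

## 5 Examples

The following examples are analytical. Each has binary actions and the target policy $A\equiv1$.

**Case: Failure of the earlier limit.** Let $\Gamma=1$, $L=X\in\{0,1\}$ and $\mathbb P\{X=0\}=\delta\in(0,1)$. The past policy treats with probability $1/2$ at $X=0$ and $n^{-2}$ at $X=1$.

With probability at least $1-1/n$, no treated unit has $X=1$, and all observed weights are $0$ or $2$. Take equal splits and $\beta=\alpha/2$. For large $n$, on this event, (4) is at least $\nu/(\nu+1)$ at $\ell=0$, where $\nu$ counts the treated units in its sums. Since $\nu\to\infty$ in probability, the limit of Ek et al. is at most $0$ with probability tending to one. Its coverage is at most $\delta+o(1)$, whatever $\alpha$ is.

The step that fails in their proof treats the future weight as exchangeable with the training weights, although it is drawn from $\mathbb P_\pi$.

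**Case: The minimum in (6) is needed.** Let $\Gamma=1$, let $F$ be continuous, and use the pair $(\emptyset,1)$. Let the treatment probability be $1/w$, with $w=(1-\alpha)(n+1)$. Without the minimum, (7) returns the smallest treated loss. Its coverage is

$$
\mathbb E\min\{1,w\,\mathrm{Beta}(1,n)\}\to(1-\alpha)\big(1-e^{-1/(1-\alpha)}\big),
$$

which is about $0.60$ at the nominal level $0.90$.

**Case: The gain from sharpness.** Let $L=X$ be uniform on $(0,1)$ and $p=\widehat p=1/2$. The ratio (4) converges to $\ell/(\ell+\Gamma(1-\ell))$, whereas $F^*(\ell)=\ell$. For $\Gamma=3$ and $\alpha=0.1$, limits based on (4) are asymptotically at least $27/28\approx0.964$. Theorem 4.4 attains $0.9$.

## 6 Conclusion

Finite-sample limit curves need neither the future weight nor a bound on it. A truncated Dirichlet average gives valid limits under the odds bound alone, along with guarantees on their tightness.

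Some restrictions remain. Weights in $(0,1)$ are randomized, and the batch theorem does not combine the two branches of (5). The factor between the two bounds in Theorem 4.3(c) depends on $\alpha$.

## A Appendix

Write $N=n+1$. In an inner product $\langle D,y\rangle$, the vector $D$ is $\mathrm{Dirichlet}(1,\dots,1)$ with the same dimension as $y$.

### A.1 Two lemmas on Dirichlet averages

Let $\mu:\mathbb R\to[0,\infty)$ be bounded and log-concave, positive on $(0,1)$ and zero on $(1,\infty)$. Define

$$
K(y)=\mathbb E\int_{\langle D,y\rangle}^\infty\mu(t)\,dt\quad(y\in\mathbb R^N),\qquad
H(x)=\frac1N\mathbb E\,\mu(\langle D,x\rangle)\quad(x\in\mathbb R^{N+1}).
$$

Both functions are symmetric. The function $K$ is nonnegative and nonincreasing, and it vanishes when all entries are at least $1$. Call a vector *straddling* if it has an entry $\le0$ and an entry $\ge1$. On such vectors, $H>0$.

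We use two classical facts.

- Marginals of log-concave functions are log-concave (Prékopa, 1973).
- If $f$ is integrable and log-concave on $\mathbb R^2$ with $f(0)>0$, then $x\mapsto(\int_0^\infty sf(sx)\,ds)^{-1/2}$ is convex (Ball, 1988; Brazitikos et al., 2014, §2.5).

**Lemma A.1.** *For $c\in\mathbb R^n$,*

$$
K(c,u)-K(c,v)=(v-u)H(c,u,v). \tag{9}
$$

*If $u\le v$, $a\le b$ and the four arguments below are straddling, then*

$$
H(c,u,a)\,H(c,v,b)\le H(c,u,b)\,H(c,v,a). \tag{10}
$$

*Proof.* Put

$$
\varphi(z)=n\int_0^1s(1-s)^{n-1}\,\mathbb E\,\mu\big(sz+(1-s)\langle D,c\rangle\big)\,ds.
$$

In $K(c,z)$, the last Dirichlet weight is $\mathrm{Beta}(1,n)$, so $K(c,u)-K(c,v)=\int_u^v\varphi$. In $H(c,u,v)$, the last two weights have a $\mathrm{Beta}(2,n)$ sum, which is split uniformly between them. Hence

$$
H(c,u,v)=\int_0^1\varphi((1-t)u+tv)\,dt.
$$

This proves (9).

For (10), convolve $\mu$ with a Gaussian density, which makes it smooth, positive and log-concave. It suffices to treat this case. Indeed, $\langle D,x\rangle$ has a density for straddling $x$, so $H(x)$ converges as the Gaussian variance tends to zero.

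By Prékopa's theorem,

$$
f(s,r)=\int_{\mathbb R_+^{n-1}}\mu\Big(r+\sum_{i<n}d_ic_i+\Big(1-s-\sum_{i<n}d_i\Big)c_n\Big)\,\mathbf 1\Big(\sum_{i<n}d_i\le1-s\Big)\,\mathrm dd
$$

is log-concave (there is no integration if $n=1$). Also $f(0,0)>0$ and $\varphi(z)=n!\int_0^\infty sf(s,sz)\,ds$. Restricting $f$ to a large centered square makes it integrable without changing $\varphi$ on a given bounded interval. Ball's theorem therefore shows that $\varphi^{-1/2}$ is convex. Consequently,

$$
H(c,u,a)\ge\int_0^1\big[(1-t)\varphi(u)^{-1/2}+t\varphi(a)^{-1/2}\big]^{-2}dt=\sqrt{\varphi(u)\varphi(a)}.
$$

For $u\ne a$, differentiating $H(c,u,a)=(a-u)^{-1}\int_u^a\varphi$ gives

$$
\partial_u\partial_a\log H(c,u,a)=\frac1{(a-u)^2}\left(\frac{\varphi(u)\varphi(a)}{H(c,u,a)^2}-1\right)\le0.
$$

By smoothness, the mixed derivative is also nonpositive on the diagonal. Integrating over $[u,v]\times[a,b]$ gives (10). ∎

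The last step is the familiar cross-ratio calculation for maps with negative Schwarzian derivative.

A *path* $\gamma$ is a sequence $y^0,\dots,y^r\in\mathbb R^N$ with two properties. Each step raises one coordinate from a value $\le0$ to a value $\ge1$, and all entries of $y^r$ are at least $1$. The path assigns mass $K(y^{j-1})-K(y^j)$ to $y^{j-1}$. Write

$$
\gamma(g)=\sum_{j=1}^r\big[K(y^{j-1})-K(y^j)\big]\,g(y^{j-1}).
$$

Since $K(y^r)=0$, the total mass from $y^j$ onward is $K(y^j)$. In particular, for $g_\alpha=\mathbf 1(K\le\alpha)$,

$$
\gamma(g_\alpha)=\max\{K(y^j):K(y^j)\le\alpha\}\le\alpha. \tag{11}
$$

For $b\ge1$, let $Q_{i,b}g(y)$ be the expectation of $g$ after $y_i$ is multiplied by $bB$, where $B\sim\mathrm{Bernoulli}(1/b)$. These operators commute and map nondecreasing functions to nondecreasing functions.

**Lemma A.2.** *Suppose that $\gamma$ raises coordinate $i$ from $0$ to $1$, and let $b\ge1$. There is a random path $\gamma'$ that raises coordinate $i$ from $0$ to $b$ and changes every other coordinate as $\gamma$ does, such that*

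$$
\gamma(Q_{i,b}g)\le\mathbb E\,\gamma'(g)
$$

*for all nondecreasing $g$. If every step of $\gamma$ starts from $0$, equality holds for all functions $g$.*

*Proof.* Let step $h$ be the one that raises coordinate $i$. If $h=r$, replace its endpoint by $b$, which changes no mass. Assume now that $h<r$.

For $j\ge h$, write $c_j=y^j_{-i}$ and $K_j(x)=K(c_j,x)$. For $h<j\le r$, set

$$
\theta_j=\frac{K_j(0)-K_j(1)}{K_j(0)-K_j(b)}=\frac{H(c_j,0,1)}{b\,H(c_j,0,b)}\in[0,1].
$$

These numbers are nondecreasing in $j$ by (10). Moreover $\theta_r=1$, because $K_r(1)=K_r(b)=0$. We can therefore define $\gamma'$ by postponing the step in coordinate $i$ at random, so that it precedes the original step $j$ with probability $\theta_j$.

We compare two measures: the thinned measure $g\mapsto\gamma(Q_{i,b}g)$ and the mixture $g\mapsto\mathbb E\gamma'(g)$. They agree on $y^0,\dots,y^{h-2}$. Both place their remaining mass $K_h(0)$ on the points $(c_j,0)$ and $(c_j,b)$ with $h\le j<r$.

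For $j>h$, the mixture gives the points with index at least $j$ the total mass

$$
\theta_jK_j(b)+(1-\theta_j)K_j(0)=K_j(1).
$$

The thinned measure gives them the same total. Hence the two measures agree on each two-point set $\{(c_j,0),(c_j,b)\}$.

It remains to compare their masses on the upper point of each set. Let step $j>h$ take $c_{j-1}=(c,u)$ to $c_j=(c,v)$, so that $u\le0$ and $v\ge1$. By (9), the thinned measure and the mixture give $(c_{j-1},b)$ the respective masses

$$
\frac{v-u}{b}\,H(c,v,u,1)\qquad\text{and}\qquad
\frac{v-u}{b}\,\frac{H(c,v,0,1)}{H(c,v,0,b)}\,H(c,v,u,b).
$$

By (10), applied to $u\le0$ and $1\le b$, the first is at most the second. They are equal when $u=0$. Both claims follow. ∎

### A.2 Proof of Theorem 4.1

**Reduction to a thinned target sample.** Replacing the rounded weights in (5) by $V_i=[W_i]_i$ can only increase $Y_i$, and hence can only decrease the limit. It suffices to prove validity after this replacement.

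Draw a unit from $\mathbb P_\pi$, set $C=\max(W,1)$, and draw $B\sim\mathrm{Bernoulli}(1/C)$. For any bounded $f$,

$$
\mathbb E[f(X,V,L)\mathbf 1(V>0)]=\mathbb E[f(X,C,L)\min(W,1)]=\mathbb E_\pi[f(X,C,L)/C]=\mathbb E_\pi[f(X,C,L)B].
$$

The law of $X$ is the same under $\mathbb P$ and $\mathbb P_\pi$, and $Y_i$ does not depend on $L_i$ when $V_i=0$. We may therefore generate *all* units, training and future, i.i.d. from $\mathbb P_\pi$, and use the weights $V_i=B_iC_i$. On $\mathcal R$ we have $C_i\le M$.

**Reduction to a path.** Take $\mu=\mathbf 1_{(-\infty,1]}$. Then $K(y)=\mathbb E(1-\langle D,y\rangle)_+$, and

$$
1-\widehat F(\ell)=K(1-M,Y_1(\ell),\dots,Y_n(\ell)).
$$

Sort the $N$ units by increasing loss, breaking ties at random. Condition on the sorted triples $(X_s,C_s,L_s)$. The $B_s$ remain independent, and the rank of the future unit is uniform and independent of them. As $\ell$ passes $L_s$, the function (5) for unit $s$ moves from $u_s$ to $v_s$, where

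$$
(u_s,v_s)=\begin{cases}(0,\ B_sC_s),&X_s\notin\mathcal R,\\ (1-B_sC_s,\ 1),&X_s\in\mathcal R.\end{cases}
$$

Suppose the future unit has rank $s$ and is not covered. Then $\widehat F(\ell)\ge1-\alpha$ for some $\ell<L_s$. By monotonicity of $K$, the event

$$
\mathcal E_s=\{K(v_1,\dots,v_{s-1},1-M,u_{s+1},\dots,u_N)\le\alpha\}
$$

occurs. The variable $1-u_s$ has mean one and is independent of $\mathcal E_s$. Also $u_s\ge1-M$. The conditional miscoverage is thus at most

$$
\frac1N\sum_{s=1}^N\Pr(\mathcal E_s)\le\mathbb E\sum_{s=1}^N\frac{1-u_s}{N}\,g_\alpha(v_1,\dots,v_{s-1},u_s,\dots,u_N). \tag{12}
$$

Condition further on the $B_s$ with $X_s\in\mathcal R$, which fixes $u$. Each $u_s$ is either $1$ or nonpositive. Let $\gamma$ start at $u$ and raise the nonpositive coordinates to $1$, in order. Along this path, $K(y)=1-\sum_sy_s/N$. The step in coordinate $s$ therefore has mass $(1-u_s)/N$, and the conditional value of the right side of (12) is

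$$
\gamma\Big(\prod_{s:X_s\notin\mathcal R}Q_{s,C_s}\,g_\alpha\Big).
$$

Apply Lemma A.2 once for each factor. This is allowed because $g_\alpha$ is nondecreasing, and each coordinate outside $\mathcal R$ that has not yet been processed still moves from $0$ to $1$. We obtain the upper bound $\mathbb E\gamma'(g_\alpha)$ for a random path $\gamma'$. By (11), it is at most $\alpha$. ∎

### A.3 Proof of Theorem 4.2

Use the reduction of Section A.2 with $n+m$ target units.

**Construction 1.** Let $\mu$ be the density of $T$, so that $K(y)=\Pr\{T>\langle D,y\rangle\}$. Sort the units by increasing loss, with random tie-breaking, and condition on the sorted triples. The future units occupy a uniformly random $m$-subset of the positions.

Let $J$ count the training units before the $k$th future unit. It has the law of the number of $n$ independent uniforms that fall below $T$. The $j$th smallest of these uniforms has the law of a sum of $j$ of the $N$ Dirichlet weights. Hence

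$$
\Pr\{J\ge j\}=K(\underbrace{1,\dots,1}_j,0,\dots,0).
$$

Thus $\Pr\{J=j\}$ is the mass of $y^j$ on the path $\gamma$ that raises coordinates $1,\dots,N$ in order from $0$ to $1$.

Given $J=j$, the positions of these training units form a uniform $j$-subset $I_j$ of $\{1,\dots,j+k-1\}$. We couple these subsets so that they are nested, as in reservoir sampling. Start with $I_0=\emptyset$. To obtain $I_{j+1}$, add one element $i_{j+1}$ to $I_j$. Choose $j+k$ with probability $(j+1)/(j+k)$, and each of the $k-1$ smaller unused positions with probability $1/(j+k)$. If $I_j$ is uniform, every possible $I_{j+1}$ has probability

$$
\frac{j+1}{j+k}\binom{j+k-1}{j}^{-1},
$$

so $I_{j+1}$ is uniform too.

Set $b_s=C_{i_s}$ for $s\le n$, and $b_N=1$. Let $Z\in\mathbb R^N$ list the values $B_iC_i$ of the $J$ training units, padded with zeros. For every symmetric $g$, the equality case of Lemma A.2 gives

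$$
\mathbb Eg(Z)=\mathbb E\,\gamma\Big(\prod_{s=1}^NQ_{s,b_s}g\Big)=\mathbb E\,\gamma'(g), \tag{13}
$$

where the random path $\gamma'$ raises each coordinate $s$ from $0$ to $b_s$. If the $k$th smallest future loss exceeds the limit, then $K(Z)\le\alpha$. By (11) and (13), this has probability at most $\alpha$.

**Construction 2.** Outside $\mathcal R$, replace $(B,C,L)$ by $(1,1,\infty)$. This can only increase the future losses. Every training unit now satisfies $1-Y_i(\ell)=B_iC_i\mathbf 1(L_i>\ell)$, and all $C_i\le M$.

Repeat the argument leading to (13) with the losses in decreasing order, with $k$ replaced by $m+1-k$, and with $\mu$ the density of $1-T$. Let $g(y)=1$ if $y$ has a zero entry whose replacement by $M$ gives $K\ge1-\alpha$, and let $g(y)=0$ otherwise. Since

$$
1-S(\ell)=D_0M+\sum_iD_i(1-Y_i(\ell)),
$$

miscoverage implies $g(Z)=1$.

Each step of $\gamma'$ raises a zero to a value at most $M$. Hence $g(y^{j-1})\le\mathbf 1\{K(y^j)\ge1-\alpha\}$. As $K(y^0)=1$, telescoping gives $\gamma'(g)\le\alpha$. ∎

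### A.4 Proof of Theorem 4.3

There are almost surely no ties in the representation of Section A.2. Miscoverage is therefore almost surely equivalent to $\widehat F(L_{n+1})\ge1-\alpha$.

**(a)** Every step starts from zero, and all comparisons in Section A.2 before the use of (11) are equalities. Hence the miscoverage equals $\mathbb E\gamma'(g_\alpha)$. Each path starts at $K=1$, and by (9) its steps have mass at most $w_{\max}/N$. Equation (11) gives $\alpha-w_{\max}/N\le\gamma'(g_\alpha)\le\alpha$.

If $W$ has one nonzero value, every path visits every possible value of $1-\widehat F$. When $\alpha$ is such a value, $\gamma'(g_\alpha)=\alpha$.

**(b)** For $\tau>0$, put $Y_i^\tau=Y_i\mathbf 1(V_i\le\tau)$ and

$$
\Delta=\sup_\ell\Big|\sum_{i=1}^nD_i\big(Y_i^\tau(\ell)-\mathbb EY_i^\tau(\ell)\big)\Big|,\qquad
\Lambda=\sum_{i=1}^nD_iV_i\mathbf 1(V_i>\tau).
$$

Condition on $D$, symmetrize, and apply Doob's $L^2$ inequality to the signed sums ordered by loss. Each of the last two steps costs a factor $4$ in the second moment. Since $\sum_i\mathbb ED_i^2\le2/N$,

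$$
\mathbb E\Delta^2\le\frac{32}N\,\mathbb E_\pi[C\mathbf 1(C\le\tau)],\qquad \mathbb E\Lambda\le\mathbb P_\pi\{C>\tau\}. \tag{14}
$$

Next, $\mathbb ES(L_{n+1})=n/(2N)$, so

$$
\int_0^1\operatorname{gap}(\alpha)\,d\alpha=\frac12-\mathbb E\widehat F(L_{n+1})=\frac1{2N}+\mathbb E\big(S(L_{n+1})-1\big)_+.
$$

We have $S(\ell)\le F(\ell)+\Delta+\Lambda$, and $F(L_{n+1})$ is uniform and independent of $(\Delta,\Lambda)$. The last expectation is therefore at most $\mathbb E\Delta^2/2+\mathbb E\Lambda$. With $\tau=N$, (14) bounds this by $16\,\mathbb E_\pi\min(1,C/N)$. Since $C\ge1$, the claim follows.

**(c), upper bound.** If $n\mathbb E[1/w]\le1$, then $\rho_n=1$ and the claim is trivial. Otherwise, by continuity, there is $\tau\ge1$ such that $h=\min(1,w/\tau)$ satisfies $n\mathbb E[h^2/w]=1$. The inequalities $\mathbf 1(w>\tau)\le h$, $w\mathbf 1(w\le\tau)\le\tau h$ and $h^2/w\le h/\tau$ give

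$$
\mathbb P\{w>\tau\}\le\rho_n,\qquad
\frac{\mathbb E[w\mathbf 1(w\le\tau)]}n=\mathbb E[w\mathbf 1(w\le\tau)]\,\mathbb E[h^2/w]\le\rho_n^2.
$$

The constant function $n^{-1/2}$ is feasible, so $\rho_n\ge1/N$. By continuity of $F$,

$$
|F(\ell_\alpha)-(1-\alpha)|\le\sup_\ell|\widehat F(\ell)-F(\ell)|\le\mathbb E_D[\Delta+\Lambda+D_0]+\mathbb P\{w>\tau\}.
$$

This also holds when $\ell_\alpha=\infty$. Under $\mathbb P_\pi$ we have $C=w(X)$, so (14) bounds the expectation by $(\sqrt{32}+3)\rho_n<9\rho_n$.

**(c), lower bound.** Fix a feasible $h$ and put $\sigma=\alpha(1-\alpha)$. In model 0, the loss is uniform on $(0,1)$ and independent of everything else. Model 1 differs only under the target action. There the conditional density is $1-\alpha h(X)$ on $(0,1-\alpha)$ and $1+(1-\alpha)h(X)$ on $(1-\alpha,1)$.

The $\chi^2$-divergence for one observation is $\sigma\mathbb E[h^2/w]\le1/(4n)$. The two data distributions thus have Kullback–Leibler divergence at most $1/4$, and total variation distance below $1/2$ by Pinsker's inequality.

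Let $F_0,F_1$ be the target cdfs. Then $F_1(1-\alpha)=1-\alpha-\sigma\mathbb Eh$, and $F_1$ has density at most $2$. Hence, for every $\ell\in[-\infty,\infty]$,

$$
|F_0(\ell)-(1-\alpha)|+|F_1(\ell)-(1-\alpha)|\ge\sigma\,\mathbb Eh/2.
$$

The two risks of any method therefore sum to at least $\sigma\mathbb Eh/4$, and one of them is at least $\sigma\mathbb Eh/8$. Take the supremum over $h$. ∎

### A.5 Proof of Theorem 4.4

**(a)** Validity follows from Theorem 4.1, conditionally on the first half of the data.

Fix $\ell$ with $F^*(\ell)>1-\alpha$, and put $f_j=\mathbb E\bar Y_j(\ell)\le1$. If $\mathcal R$ is the set where the second term in (8) is larger, then (5) has mean $F^*(\ell)$. Since $\overline W\le\Gamma^2W$, the measure $\mathbb E[(1+\overline W)\mathbf 1(X\in\cdot)]$ is finite. In this measure, that set can be approximated by finite unions of rational boxes. Letting $M\to\infty$ and using dominated convergence, we find an index $j_0$ with $f_{j_0}>1-\alpha$.

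For $j\le q$, the summands of $\bar Y_j$ have absolute value at most $q$. By Chebyshev's inequality and a union bound,

$$
\max_{j\le q}|\bar Y_j(\ell)-f_j|\le\frac1{2q}
$$

with probability $1-O(q^5/n)$. On this event, for large $n$, we have $j_0\le q$ and $\bar Y_{j_0}(\ell)\ge1-\alpha+1/q$. Each $\bar Y_j$ is nondecreasing and right-continuous, so the selected index $\hat\jmath$ satisfies the same inequality. Hence $f_{\hat\jmath}\ge1-\alpha+1/(2q)$.

On the second half, let $S'\le S(\ell)$ be the average in (6) with each $Y_i(\ell)$ truncated above at $M_{\hat\jmath}$. Conditionally on the first half, a variance calculation gives $\mathbb E|S'-f_{\hat\jmath}|=O(q/\sqrt n)$. Moreover,

$$
\widehat F(\ell)\ge f_{\hat\jmath}-\mathbb E_D|S'-f_{\hat\jmath}|.
$$

Since $q^2/\sqrt n\to0$, Markov's inequality gives $\Pr\{\widehat F(\ell)\ge1-\alpha\}\to1$.

**(b)** We adapt the quantile construction of Dorn and Guo (2023). Let $U\in\{0,1\}$, and let the odds of $A=1$ given $(X,U)$ be $\Gamma^{2U-1}$ times the nominal odds. By (1), the observed propensity lies between the two resulting probabilities. We can thus choose the law of $U$ given $X$ to reproduce it. In this model (1) holds, with $W=\underline W$ when $U=A$ and $W=\overline W$ otherwise.

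Let $\eta=\mathbb P\{U=A\mid X,A\}$. Draw $\zeta$ uniformly on $(0,\eta)$ if $U=A$, and uniformly on $(\eta,1)$ otherwise. Let $L$ be the $\zeta$-quantile of the observed loss distribution given $(X,A)$. Since $\zeta$ is uniform given $(X,A)$, the observed distribution is unchanged.

Given $X$ and the target action, either $L\le\ell$ implies $U=A$, or $L>\ell$ implies $U\ne A$, up to null sets. So $\mathbb P_\pi\{L\le\ell\mid X\}$ equals one of its two lower bounds in (8), and therefore equals their maximum. This model has $F=F^*$.

Any valid method must consequently satisfy

$$
1-\alpha\le\mathbb EF^*(\ell_\alpha)\le F^*(\ell)+\Pr\{\ell_\alpha>\ell\}.
$$

When $F^*(\ell)<1-\alpha$, the last probability stays bounded away from zero. ∎
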